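# Newton Greedy Pursuit without the Newton Point: a Short Proof of the Sparse Recovery Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton Greedy Pursuit (NTGP) repeatedly minimizes a second-order Taylor model over the set of sparse vectors. Yuan and Liu proved that its iterates approach a sparse target superlinearly, up to an estimation error, by comparing each iterate with an auxiliary Newton point. We obtain their theorem from a single expansion of the model at the target. The proof uses no auxiliary point, no matrix inverse, no change of norm and no lemma. It also removes the stable restricted Hessian assumption, and the condition number disappears from the bounds. The published statement omits a factor $\sqrt2$ in the term that accounts for inexact minimization. We restore this factor and show by example that it is necessary.

## 1. Introduction

Many estimation tasks in high dimension lead to the problem

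$$\min_{x\in\mathbb R^p} f(x),\quad \text{s.t. } \|x\|_0\le k, \tag{1}$$

with a smooth cost function $f$. Greedy methods such as Gradient Support Pursuit [1] choose the support from the gradient. The NTGP method of Yuan and Liu [9] uses the Hessian as well: each iterate is an approximate $k$-sparse minimizer of the Taylor model at the previous one. The main result of [9], its Theorem 1, bounds the distance from the new iterate to any sparse target. The bound is superlinear in the previous distance, up to an additive error.

The proof in [9] introduces the Newton point on the union of three supports and bounds its error in a separate lemma. It then completes the square around that point, applies the triangle inequality, and passes from the Euclidean norm to the Hessian norm and back. The last step needs an upper bound on the curvature and costs the square root of a condition number. The analysis of the Iterative Optimal Brain Surgeon [6] also goes through a Newton point and incurs a similar factor. Newton-type pursuit is developed further in [2, 10]. Quadratic convergence to a stationary point has been proved for other algorithms, which first select a support and then take a Newton step on it [11, 12].

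A different technique is standard in statistics. One compares the objective values of the estimator and the target and rearranges the resulting *basic inequality*; see [5] for sparsity-constrained least squares. For restricted strongly convex functions, Yuan, Li and Zhang [7, 8] use this comparison to bound the distance between two sparse vectors by their objective gap and a restricted gradient. Liu *et al.* [4] argue in this way for the inexact subproblems of a distributed Newton-type method. These are the closest precedents for our argument.¹

**Our contribution.** We apply the basic inequality directly to the Taylor model of NTGP, which reduces the theorem of [9] to one three-term identity. Neither the basic inequality nor the integral estimate of the Taylor remainder (see, e.g., [3, §3.3] and [9]) is new. Our observation is that these two steps suffice, so the rest of the original proof can be dropped along with one of its hypotheses. We also correct one constant in the published statement.

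**Notation.** We keep the notation of [9]. A vector is $s$-sparse if it has at most $s$ nonzero entries. The symbol $\|\cdot\|_2$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. The vector $\nabla_s f(x)$ retains the $s$ entries of $\nabla f(x)$ of largest magnitude and is zero elsewhere. For an index set $F$, the matrix $\nabla_F^2 f(x)$ agrees with $\nabla^2 f(x)$ on $F\times F$ and is zero elsewhere. The standard basis vectors are $e_1,\dots,e_p$.

¹ The descriptions of the arguments in [4, 7, 8] are from memory. We did not have the texts of [2, 10], so our step-by-step comparison is with [9].

## 2. Newton Greedy Pursuit

This section recalls the algorithm, states the recovery theorem and examines its constants.

### 2.1. The NTGP algorithm

Throughout, $f:\mathbb R^p\to\mathbb R$ is twice continuously differentiable. Its Taylor model at $x$ is

$$Q_f(y;x):=f(x)+\nabla f(x)^\top(y-x)+\tfrac12(y-x)^\top\nabla^2f(x)(y-x).$$

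Fix a precision $\epsilon\ge0$ and a $k$-sparse starting point $x^{(0)}$. For $t=1,2,\dots$, NTGP takes any $k$-sparse $x^{(t)}$ satisfying

$$Q_f(x^{(t)};x^{(t-1)})\le Q_f(y;x^{(t-1)})+\epsilon\quad\text{for every $k$-sparse } y. \tag{2}$$

### 2.2. Sparse recovery analysis

The hypotheses concern the Hessian on sparse subspaces.

**Definition 1** (Restricted curvature [1, 9]). *Let $m_s(x)$ and $M_s(x)$ be the minimum and maximum of $u^\top\nabla^2f(x)u$ over $s$-sparse unit vectors $u$. The function $f$ has a Stable Restricted Hessian ($\rho_s$-SRH) if $1\le M_s(x)/m_s(x)\le\rho_s$ at every $s$-sparse $x$.*

Our proof uses only $m_s(x)$. The SRH property is recalled for comparison with [9].

**Definition 2** (Restricted Lipschitz Hessian [9]). *The function $f$ has $\gamma_s$-RLH if*

$$\|\nabla_F^2f(x)-\nabla_F^2f(y)\|_2\le\gamma_s\|x-y\|_2$$

*whenever $|F|\le s$ and both $x$ and $y$ are supported in $F$.*

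**Theorem 1.** *Let $\bar x$ be $\bar k$-sparse with $\bar k\le k$, and put $s=2k+\bar k$. Assume that $m_s(x)\ge m_s>0$ at every $s$-sparse $x$, and define*

$$\delta_s(\bar x,\epsilon):=2m_s^{-1}\|\nabla_sf(\bar x)\|_2+(2\epsilon/m_s)^{1/2}.$$

*(a) For every $t\ge1$,*

$$\|x^{(t)}-\bar x\|_2\le o(\|x^{(t-1)}-\bar x\|_2)+\delta_s(\bar x,\epsilon), \tag{3}$$

*where the function $o(\cdot)$ depends only on $f$, $\bar x$ and $m_s$.*

*(b) If $f$ also has $\gamma_s$-RLH, then with $\theta_s:=\gamma_s/m_s$,*

$$\|x^{(t)}-\bar x\|_2\le\theta_s\|x^{(t-1)}-\bar x\|_2^2+\delta_s(\bar x,\epsilon). \tag{4}$$

Appendix A.1 contains the complete proof.

**Remark 1** (Comparison with the published statement). *Theorem 1 of [9] assumes $\rho_s$-SRH in addition, and states (3) and (4) with the constants*

$$\theta_s^\circ=\frac{(1+\rho_s^{1/2})\gamma_s}{2m_s},\qquad \delta_s^\circ=\frac{1+\rho_s^{1/2}}{m_s}\|\nabla_sf(\bar x)\|_2+(\epsilon/m_s)^{1/2}. \tag{5}$$

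*Since $1+\rho_s^{1/2}\ge2$, our rate constant and gradient coefficient are never larger than these.*

*With the term $(\epsilon/m_s)^{1/2}$, however, the published statement is false in general, as Proposition 1(a) below shows. The cause is a missing factor $1/2$ in front of the quadratic form in equation (10) of [9]. Once that factor is restored, the argument there also yields $(2\epsilon/m_s)^{1/2}$. Theorem 1 implies the statement so corrected in full.*

*Our proof also gives the uncorrected constants (5) whenever $\epsilon\le4m_s^{-1}\|\nabla_sf(\bar x)\|_2^2$, and in particular when $\epsilon=0$. See Remark 2 in Appendix A.1.*

The local convergence estimate [9, Corollary 1] carries over with the new constants and without SRH. Its induction is recalled in Appendix A.2.

**Corollary 1.** *In the setting of Theorem 1(b), let $\gamma_s>0$, $\theta_s\|x^{(0)}-\bar x\|_2\le1/4$ and $\theta_s\delta_s(\bar x,\epsilon)\le1/8$. Then for all $t\ge0$,*

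$$\|x^{(t)}-\bar x\|_2\le\theta_s^{-1}\bigl(1/4-2\theta_s\delta_s(\bar x,\epsilon)\bigr)^{2^t}+2\delta_s(\bar x,\epsilon).$$

### 2.3. Example: quadratic cost functions

Strongly convex quadratics satisfy all the hypotheses of [9], with $\gamma_s=0$. They already show that neither coefficient in $\delta_s(\bar x,\epsilon)$ can be improved.

**Proposition 1.** *Each of the following changes to $\delta_s(\bar x,\epsilon)$ makes (3) and (4) fail for some strongly convex quadratic $f$.*

*(a) Replacing $(2\epsilon/m_s)^{1/2}$ by $c(\epsilon/m_s)^{1/2}$ with $c<\sqrt2$. The failure occurs with $\rho_s=1$ and $\nabla f(\bar x)=0$.*

*(b) Replacing the coefficient $2$ of $m_s^{-1}\|\nabla_sf(\bar x)\|_2$ by a smaller absolute constant.*

The two examples are given in Appendix A.3.

## 3. Conclusions

The recovery guarantee for NTGP follows from comparing the model values at the new iterate and at the target. A lower bound on the restricted curvature turns this comparison into a distance bound, and the continuity of the Hessian determines the rate. No upper bound on the curvature enters. As in [9, Theorem 1], the result concerns iterates that satisfy (2); the cost of computing them is a separate question.

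## A. Technical Proofs

### A.1. Proof of Theorem 1

*Proof.* Write $x=x^{(t-1)}$, $d=\bar x-x$, $h=x^{(t)}-\bar x$ and $r=\|h\|_2$. We may assume $r>(2\epsilon/m_s)^{1/2}$, since otherwise $r\le\delta_s(\bar x,\epsilon)$. Let $F$ be the union of the supports of $x$, $x^{(t)}$ and $\bar x$, so that $|F|\le s$. Put

$$H=\nabla^2f(x),\qquad E=\int_0^1\bigl[\nabla_F^2f(x+\tau d)-\nabla_F^2f(x)\bigr]\,\mathrm d\tau .$$

Take $y=\bar x$ in (2) and expand the quadratic model at $\bar x$:

$$\begin{aligned}
\epsilon\ \ge\ Q_f(\bar x+h;x)-Q_f(\bar x;x)
&=\tfrac12h^\top Hh+h^\top\bigl(\nabla f(x)+Hd\bigr)\\
&=\tfrac12h^\top Hh+h^\top\nabla f(\bar x)-h^\top Ed\\
&\ge\tfrac12m_sr^2-r\|\nabla_sf(\bar x)\|_2-r\|E\|_2\|d\|_2 .
\end{aligned}$$

The second line uses $\nabla f(\bar x)-\nabla f(x)=\int_0^1\nabla^2f(x+\tau d)\,d\;\mathrm d\tau$ and the fact that $h$ and $d$ are supported in $F$. The third uses the $s$-sparsity of $x$ and $h$ and the Cauchy–Schwarz inequality. Dividing by $m_sr/2$ gives

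$$r\ \le\ \frac{2}{m_s}\|E\|_2\|d\|_2+\frac2{m_s}\|\nabla_sf(\bar x)\|_2+\frac{2\epsilon}{m_sr}\ \le\ \frac{2}{m_s}\|E\|_2\|d\|_2+\delta_s(\bar x,\epsilon). \tag{6}$$

**Part (a):** Let $\omega(a)$ be the maximum of $\|\nabla^2f(z)-\nabla^2f(z')\|_2$ over $z,z'$ within distance $a$ of $\bar x$. Then $\|E\|_2\le\omega(\|d\|_2)$, and $\omega(a)\to0$ as $a\to0$ because $\nabla^2f$ is continuous. So (6) gives (3).

**Part (b):** RLH gives $\|E\|_2\le\int_0^1\gamma_s\tau\|d\|_2\,\mathrm d\tau=\gamma_s\|d\|_2/2$. So (6) gives (4). □

**Remark 2.** *Suppose that $\epsilon\le4m_s^{-1}\|\nabla_sf(\bar x)\|_2^2$. Then $\delta_s^\circ\ge2(\epsilon/m_s)^{1/2}$, so in proving the bounds with the constants (5) we may assume $r>2(\epsilon/m_s)^{1/2}$. The term $2\epsilon/(m_sr)$ in (6) is then at most $(\epsilon/m_s)^{1/2}$, and the published bounds follow exactly as printed.*

### A.2. Proof of Corollary 1

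*Proof.* Put $a_t=\theta_s\|x^{(t)}-\bar x\|_2$, $b=\theta_s\delta_s(\bar x,\epsilon)$ and $q=1/4-2b\in[0,1/4]$. The claim is $a_t\le q^{2^t}+2b$, which holds at $t=0$ by assumption. If it holds at $t$, then (4) gives

$$a_{t+1}\le a_t^2+b\le q^{2^{t+1}}+4b\,(q^{2^t}+b)+b\le q^{2^{t+1}}+2b,$$

because $q^{2^t}+b\le q+b\le1/4$. □

### A.3. Proof of Proposition 1

*Proof.* Take $p=3$, $k=\bar k=1$ and $\bar x=e_1$. For a quadratic $f$ we have $Q_f(\cdot\,;x)=f$ for every $x$, so condition (2) does not depend on $x^{(t-1)}$. We may therefore take $x^{(t-1)}$ equal to $\bar x$, or arbitrarily close to it. Each of (3) and (4) then forces $\|x^{(t)}-\bar x\|_2$ to be at most the additive error term.

**Part (a):** Let $f(x)=\frac12\|x-e_1\|_2^2$ and $\epsilon>0$. Then $m_s=\rho_s=1$ and $\nabla f(\bar x)=0$. The point $x^{(t)}=(1+\sqrt{2\epsilon})e_1$ has $f(x^{(t)})=\epsilon$, so it satisfies (2). Its distance from $\bar x$ is $\sqrt{2\epsilon}>c\sqrt\epsilon$.

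**Part (b):** Let $\epsilon=0$, $M\ge1$ and

$$f(x)=\tfrac14(x_1-x_2)^2+\tfrac M4(x_1+x_2-1)^2+\tfrac12x_3^2,$$

where $x_1,x_2,x_3$ are the coordinates of $x$. The Hessian has eigenvalues $1,M,1$, so $m_s=1$. Also $\nabla f(\bar x)=(\frac12,-\frac12,0)^\top$, which has norm $1/\sqrt2$.

On the third axis $f$ is smallest at the origin. On each of the first two axes it equals $\frac14z^2+\frac M4(z-1)^2$, which is smallest at $z=M/(M+1)$. Hence $x^{(t)}=\frac M{M+1}e_2$ satisfies (2). As $M\to\infty$, its distance from $\bar x$ tends to $\sqrt2=2m_s^{-1}\|\nabla_sf(\bar x)\|_2$. □

## References

[1] S. Bahmani, B. Raj, and P. Boufounos. Greedy sparsity-constrained optimization. *Journal of Machine Learning Research*, 14:807–841, 2013.

[2] J. Chen and Q. Gu. Fast Newton hard thresholding pursuit for sparsity constrained nonconvex optimization. In *KDD*, 2017.

[3] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, 2nd edition, 2006.

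[4] B. Liu, X.-T. Yuan, L. Wang, Q. Liu, J. Huang, and D. N. Metaxas. Distributed inexact Newton-type pursuit for non-convex sparse learning. In *AISTATS*, PMLR 89:343–352, 2019.

[5] G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. arXiv:0910.2042, 2009.

[6] D. Wu, I.-V. Modoranu, M. Safaryan, D. Kuznedelev, and D. Alistarh. The Iterative Optimal Brain Surgeon: faster sparse recovery by leveraging second-order information. arXiv:2408.17163, 2024.

[7] X.-T. Yuan, P. Li, and T. Zhang. Exact recovery of hard thresholding pursuit. In *NIPS*, pages 3558–3566, 2016.

[8] X.-T. Yuan, P. Li, and T. Zhang. Gradient hard thresholding pursuit. *Journal of Machine Learning Research*, 18(166):1–43, 2018.

[9] X.-T. Yuan and Q. Liu. Newton greedy pursuit: a quadratic approximation method for sparsity-constrained optimization. In *CVPR*, pages 4122–4129, 2014.

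[10] X.-T. Yuan and Q. Liu. Newton-type greedy selection methods for $\ell_0$-constrained minimization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 39(12), 2017.

[11] S. Zhou. Gradient projection Newton pursuit for sparsity constrained optimization. arXiv:2205.04580, 2022.

[12] S. Zhou, N. Xiu, and H.-D. Qi. Global and quadratic convergence of Newton hard-thresholding pursuit. *Journal of Machine Learning Research*, 22(12):1–45, 2021.
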